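# Exact Robust Dynamic Programming for Temporal Logic Control, with Square-Root Error Growth under Gaussian Noise Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for continuous-state stochastic systems are often designed on an abstraction and transferred through an $(\epsilon,\delta)$-stochastic simulation relation. The robust dynamic programme of Haesaert and Soudjani certifies this transfer for co-safe specifications by subtracting $\delta$ at every step. We replace $\delta$ by a convex function, called a profile, and the subtraction by a Choquet integral. Firstly, the new bound is never below theirs. For finitely many abstract inputs, and under a measurability condition on the labels, it is exactly the best guarantee that the relation implies. For finite abstractions, the exact guarantee is obtained for all of linear temporal logic. Secondly, when two models are matched by shifting Gaussian noise by at most $\gamma$, the probability lost relative to the abstract model with worst-case labels is at most $\frac\gamma2\sqrt{\bar H}$, where $\bar H$ bounds the mean trace length. The earlier estimate is of order $\gamma\bar H$. Finally, we give a near-optimality bound for linear systems that are stabilisable through their noise input. We also exhibit an $n$-dimensional system for which $O((T\log T)^{n/2})$ abstract states certify all horizon-$T$ specifications to a fixed accuracy, whereas $(\epsilon,\delta)$-relations require $\Omega(T^n)$ states.

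## I. Introduction

Safety-critical controllers act on physical processes that are continuous and noisy. Their requirements can be written in temporal logic, but the probability of meeting them can rarely be computed on the model itself. A design is therefore made on a simpler model and transferred with a certified error. The size of that error decides how large the simpler model has to be.

This work concerns certificates based on approximate stochastic simulation relations [2]. Such a relation allows an output deviation $\epsilon$ and a probability $\delta$ of leaving the relation in one transition. Haesaert and Soudjani [1, Thm. 4] proved that a Bellman recursion with worst-case labels and a deduction of $\delta$ per step gives a lower bound for every syntactically co-safe (scLTL) specification. They estimated the resulting loss by $\delta$ times the mean trace length.

Later work has improved both the relations and the recursion. Van Huijgevoort and Haesaert [3] shift the Gaussian noise of the abstract model to reduce $\epsilon$, and charge the total variation of the shift to $\delta$. Schön et al. [4] use such shifts for parametric uncertainty. Zhong et al. [5] give less conservative finite-horizon operators, and networks are treated in [6]. A bound linear in the expected path length is also known for approximate bisimulations of Markov chains [7]. In these approaches, a probability of failure is paid at each transition.

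A second line of work abstracts a system to an uncertain Markov decision process on a partition of its state space [8]–[10], and covers $\omega$-regular objectives. Gracia and Lahijanian [11] prove asymptotic optimality of set-valued abstractions for finite horizons and bounded transition densities. Finite robust decision processes with parity objectives are studied in [12]. Partition-based abstractions can use more information about the concrete kernel than a simulation relation records, and we do not claim to dominate them.

We attach to the relation a *profile* $g$. An abstract event of probability $p$ must be reproduced within the relation with probability at least $g(p)$. The choice $g(p)=(p-\delta)^+$ gives back the relations of [1]. The contributions are as follows.

- A new robust operator improves the bound of [1] under the same relation. With finitely many abstract inputs, it computes the exact robust scLTL probability (Theorem 1).
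- For Gaussian noise shifts, the loss grows at most with the square root of the mean trace length. The entropy inequality behind this is asymptotically sharp (Theorem 2 and Proposition 3).
- For finite abstractions, exactness extends to full LTL (Theorem 3).
- For linear Gaussian systems with compact inputs and a stabilisable noise pair, a grid of mesh $r$ competes, up to $O(r\sqrt{\mathbb EH})$, with every strategy that succeeds by a stopping time $H$ with an output margin of order $r$ (Theorem 4).
- On an explicit system, profiles need almost quadratically fewer states than any $(\epsilon,\delta)$-relation, even if $\delta$ depends on the abstract state and input (Theorem 5).

Several ingredients are borrowed. Profiles are, up to reflection, the trade-off functions of Dong, Roth and Su [13], who proved that Gaussian ones compose in quadrature over a fixed number of steps. Liftings based on divergences are used to verify differential privacy [14]. The minimum representation of the Choquet integral is classical [15]. Our entropy bound and its extremal example are modelled on Wald's analysis of sequential tests [16].

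Sec. II states the problem and Sec. III introduces the relations. Sec. IV recalls the recursion of [1]. The main results are in Sec. V, and Sec. VI treats Gaussian models and case studies. Proofs are collected in the appendix.

## II. Stochastic models and specifications

### A. Models: general Markov decision processes

A general Markov decision process (gMDP) $\mathbf M=(\mathbb X,\mathbb U,\mathbb Y,x_0,\mathbf t,h)$ has Polish state, input and output spaces, an initial state $x_0$, a Borel transition kernel $\mathbf t(\cdot\mid x,u)$, and a Borel output map $h$. The output space carries a metric $\mathbf d$. A control strategy $\mathbf C$ observes the states and selects the inputs by universally measurable rules, which may use memory and randomisation. The closed-loop law is $\mathbb P_{\mathbf C\times\mathbf M}$.

An abstraction $\widehat{\mathbf M}=(\hat{\mathbb X},\hat{\mathbb U},\mathbb Y,\hat x_0,\hat{\mathbf t},\hat h)$ is a gMDP with the same output space. It is *finite* if $\hat{\mathbb X}$ and $\hat{\mathbb U}$ are finite.

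### B. Specifications: temporal logic over outputs

A Borel map $\mathsf L:\mathbb Y\to\Sigma$ labels each output with a set of atomic propositions. The finite alphabet $\Sigma$ contains only letters that occur. Specifications $\psi$ are LTL formulas evaluated on $\mathsf L(y_0)\mathsf L(y_1)\cdots$. The fragment scLTL is generated from propositions and their negations by $\wedge$, $\vee$, next ($\bigcirc$) and until.

For $\epsilon\ge0$, the letters compatible with an abstract state are
$$\Lambda(\hat x):=\{\mathsf L(y):\mathbf d(y,\hat h(\hat x))\le\epsilon\}.$$
We assume throughout that each set $\{\hat x:\alpha\in\Lambda(\hat x)\}$ is Borel and carries a Borel choice $y(\hat x,\alpha)$ of an output witnessing the membership. This is automatic if $\hat{\mathbb X}$ is countable or $\epsilon=0$.

**Problem 1.** Given $\widehat{\mathbf M}$, a notion of simulation $\preceq$ and a specification $\psi$, compute the *robust satisfaction probability*
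$$\inf_{\mathbf M:\ \widehat{\mathbf M}\preceq\mathbf M}\ \sup_{\mathbf C}\ \mathbb P_{\mathbf C\times\mathbf M}(\psi).\tag{1}$$

This is the supremum of the probabilities with which $\psi$ is robustly satisfied in the sense of [1, Def. 9].

## III. Simulation relations with a profile

Let $\mathcal R\subseteq\hat{\mathbb X}\times\mathbb X$ be Borel, and let $\Delta,\Theta$ be probability measures on $\hat{\mathbb X},\mathbb X$. A *$\delta$-lifting* [2] is a coupling of $\Delta$ and $\Theta$ that gives $\mathcal R$ probability at least $1-\delta$.

**Definition 1 (Profile and lifting).** A *profile* is a continuous, convex, non-decreasing map $g:[0,1]\to[0,1]$ with $g(0)=0$. A *$g$-lifting* of $(\Delta,\Theta)$ is a probability measure $\mathbb W$ on $\hat{\mathbb X}\times\mathbb X$ with second marginal $\Theta$ such that
$$\mathbb W\big((E\times\mathbb X)\cap\mathcal R\big)\ge g(\Delta(E))\quad\text{for all Borel }E\subseteq\hat{\mathbb X}.\tag{2}$$

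The first marginal of $\mathbb W$ need not be $\Delta$. Probability may therefore be moved between abstract states without being lost. With $\Phi$ the standard normal distribution function, our main examples are
$$g_\delta(p):=(p-\delta)^+,\qquad G_\gamma(p):=\Phi(\Phi^{-1}(p)-\gamma),\qquad g_{\gamma,\delta}:=(G_\gamma-\delta)^+,$$
for $\gamma,\delta\ge0$. The function $G_\gamma$ is convex because $G_\gamma'(p)=\exp(\gamma\Phi^{-1}(p)-\gamma^2/2)$.

**Definition 2 ($(\epsilon,g)$-simulation).** We write $\widehat{\mathbf M}\preceq_\epsilon^g\mathbf M$ if there are a Borel relation $\mathcal R$, a Borel interface kernel $\mathcal U(du\mid\hat u,\hat x,x)$ and a Borel kernel $\mathbb W(\cdot\mid\hat u,\hat x,x)$ such that

- **A1.** $(\hat x_0,x_0)\in\mathcal R$;
- **A2.** $\mathbf d(\hat h(\hat x),h(x))\le\epsilon$ on $\mathcal R$;
- **A3.** for all $(\hat x,x)\in\mathcal R$ and all $\hat u$, the measure $\mathbb W(\cdot\mid\hat u,\hat x,x)$ is a $g$-lifting of $\hat{\mathbf t}(\cdot\mid\hat x,\hat u)$ and $\int\mathbf t(\cdot\mid x,u)\,\mathcal U(du\mid\hat u,\hat x,x)$.

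The profile may depend on $(\hat x,\hat u)$ in a jointly Borel way. We suppress this in the notation. Using $\delta$-liftings in A3 gives the relation $\preceq_\epsilon^\delta$ of [1], [2].

**Proposition 1.** $\widehat{\mathbf M}\preceq_\epsilon^\delta\mathbf M$ if and only if $\widehat{\mathbf M}\preceq_\epsilon^{g_\delta}\mathbf M$. This also holds for a Borel function $\delta(\hat x,\hat u)\in[0,1]$.

## IV. Satisfaction probability of co-safe properties

An scLTL formula has a deterministic finite automaton (DFA) $(Q,q_{\rm in},\Sigma,F,\tau)$ whose run visits $F$ exactly on the satisfying words [17]. We make $F$ absorbing and add to it every location from which all infinite words lead to $F$. This preserves the language and cannot lower the bound of [1]. Every $q\notin F$ then has a successor outside $F$. We write $q_t$ for the location after the letter at time $t$ has been read.

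A *value function* is a universally measurable $V:\hat{\mathbb X}\times Q\to[0,1]$ with $V=1$ on $\hat{\mathbb X}\times F$. Put
$$\check V(\hat x,q):=\min_{\alpha\in\Lambda(\hat x)}V(\hat x,\tau(q,\alpha)).$$
For a monotone operator on value functions, the iterates starting from $\mathbf 1_F$ increase to a limit $V_\infty$. We call $\check V_\infty(\hat x_0,q_{\rm in})$ the *bound* of that operator.

**The known robust mapping.** A stationary policy is a universally measurable kernel $\mu(d\hat u\mid\hat x,q)$. In this notation, the operator of [1] is, for $q\notin F$,
$$\mathbf T^\mu_{\epsilon,\delta}V(\hat x,q)=\Big(\iint\check V(\hat x',q)\,\hat{\mathbf t}(d\hat x'\mid\hat x,\hat u)\,\mu(d\hat u\mid\hat x,q)-\delta\Big)^+.$$
Denote its bound by $\mathcal S^\mu_{\epsilon,\delta}$, and that of $\sup_\mu\mathbf T^\mu_{\epsilon,\delta}$ by $\mathcal S^*_{\epsilon,\delta}$. The main result of [1] is that these are lower bounds on (1) for $\preceq_\epsilon^\delta$.

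## V. Robust control with profiles

### A. Exact robust satisfaction of scLTL properties

Let $\mathcal K_g(\Delta)$ be the set of sub-probability measures $\nu$ with $\nu(E)\ge g(\Delta(E))$ for all Borel $E$. For $v:\hat{\mathbb X}\to[0,1]$, define the Choquet integral and the *entropy* of $g$ by
$$\mathbf I_g(v,\Delta):=\int_0^1g\big(\Delta(v>s)\big)\,ds,\qquad\kappa(g):=-\int_0^1\log g'(p)\,dp\in[0,\infty].$$
The identity has entropy zero, and $\kappa(G_\gamma)=\gamma^2/2$.

**Lemma 1.** Let $v:\hat{\mathbb X}\to[0,1]$ be Borel.

(a) $\mathbf I_g(v,\Delta)=\min_{\nu\in\mathcal K_g(\Delta)}\int v\,d\nu$. If $g,v,\Delta$ depend on a parameter in a Borel way, a minimiser can be chosen as a Borel kernel.

(b) For every $\theta\ge0$,
$$\int\log(1+\theta v)\,d\Delta\le\log\big(1+\theta\,\mathbf I_g(v,\Delta)\big)+\kappa(g).$$

**$(\epsilon,g)$-Robust mapping.** For $q\notin F$, set
$$\mathbf B^{\hat u}V(\hat x,q):=\mathbf I_g\big(\check V(\cdot,q),\ \hat{\mathbf t}(\cdot\mid\hat x,\hat u)\big),\tag{3}$$
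and give it the value one for $q\in F$. Let $\mathbf B^\mu$ be the average of $\mathbf B^{\hat u}$ under $\mu$. For finite $\hat{\mathbb U}$, let $\mathbf B^*:=\max_{\hat u}\mathbf B^{\hat u}$. Denote the bounds of these operators by $\mathcal J^\mu_{\epsilon,g}$ and $\mathcal J^*_{\epsilon,g}$.

On a finite abstraction, order the values of $\check V(\cdot,q)$ as $v_1\ge\dots\ge v_N\ge v_{N+1}:=0$, with transition probabilities $p_j$. Then (3) equals $\sum_j(v_j-v_{j+1})\,g(p_1+\dots+p_j)$. One sort per automaton location suffices in each iteration.

**Theorem 1 (Exact robust satisfaction).** Let $\psi$ be an scLTL specification.

(a) For every stationary policy $\mu$ and every $\mathbf M$ with $\widehat{\mathbf M}\preceq^g_\epsilon\mathbf M$, the policy can be refined to a strategy $\mathbf C$ with $\mathbb P_{\mathbf C\times\mathbf M}(\psi)\ge\mathcal J^\mu_{\epsilon,g}$.

(b) If $\hat{\mathbb U}$ is finite, then
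$$\mathcal J^*_{\epsilon,g}=\min_{\mathbf M:\ \widehat{\mathbf M}\preceq^g_\epsilon\mathbf M}\ \sup_{\mathbf C}\ \mathbb P_{\mathbf C\times\mathbf M}(\psi).$$
For each $\eta>0$, one time-varying Markov policy achieves at least $\mathcal J^*_{\epsilon,g}-\eta$ after refinement to any such $\mathbf M$.

Since $\mathbf I_{g_\delta}(v,\Delta)\ge(\int v\,d\Delta-\delta)^+$, induction on the iterates and Proposition 1 give the comparison with [1].

**Corollary 1.** We have $\mathcal J^\mu_{\epsilon,g_\delta}\ge\mathcal S^\mu_{\epsilon,\delta}$. For finite $\hat{\mathbb U}$, we have $\mathcal J^*_{\epsilon,g_\delta}\ge\mathcal S^*_{\epsilon,\delta}$, and $\mathcal J^*_{\epsilon,g_\delta}$ equals (1) for the relation $\preceq_\epsilon^\delta$.

The inequality can be strict. Take $\epsilon=0$, one abstract state labelled $a$, and $\psi=\bigcirc^Ta$, where some output is not labelled $a$. The two bounds are $(1-\delta)^T$ and $(1-T\delta)^+$.

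**Remark 1.** Suppose a $\delta$-lifting stays in $\mathcal R$ with conditional probability at least $1-\delta$ given the abstract successor. It is then a lifting for the larger profile $(1-\delta)p$, and (3) becomes a multiplicative operator of the kind used in [5].

### B. Analysis: the square root of the mean trace length

Corollary 1 exhausts the information in $\delta$. Larger gains come from other profiles.

A *selector* is a Borel map with $\sigma(\hat x,q)\in\Lambda(\hat x)$. Together with a policy $\mu$, it defines a *nominal chain*. In this chain, $\hat x_t$ follows $\hat{\mathbf t}$ under $\mu$, and
$$q_t=\tau(q_{t-1},\sigma(\hat x_t,q_{t-1})),\qquad q_{-1}=q_{\rm in}.\tag{4}$$
There is only one selector if $\epsilon=0$. Write $\mathrm{kl}(p\|s):=p\log\frac ps+(1-p)\log\frac{1-p}{1-s}$.

**Theorem 2 (Mean trace length).** Suppose $g\ge g^\circ-\delta$ for a constant $\delta\ge0$ and a fixed profile $g^\circ$ of finite entropy $\kappa$. Let $\mu$ be a Borel stationary policy, let $I\subseteq\hat{\mathbb X}\times(Q\setminus F)$ be Borel, and let $H$ be the first hitting time of $I\cup(\hat{\mathbb X}\times F)$. Suppose that, for every selector, the nominal chain satisfies $\mathbb EH\le\bar H<\infty$ and $\mathbb P(q_H\in F)\ge p$. Then
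$$\mathcal J^\mu_{\epsilon,g}\ \ge\ p-\delta\bar H-\sqrt{2\kappa\bar H}.\tag{5}$$
If $\delta=0$, then either $\mathcal J^\mu_{\epsilon,g}\ge p$ or
$$\mathrm{kl}\big(p\,\|\,\mathcal J^\mu_{\epsilon,g}\big)\le\kappa\bar H.\tag{6}$$

For $\kappa=0$, (5) is the linear estimate of [1]. For $g=G_\gamma$, (6) and Pinsker's inequality bound the loss by $\frac\gamma2\sqrt{\bar H}$.

### C. Robust satisfaction of full LTL

Let $\widehat{\mathbf M}$ be finite. Represent an arbitrary LTL formula by a deterministic parity automaton with locations $Q$ and transition map $\tau$ [18]. Add an absorbing state $\bot$, with $\Lambda(\bot):=\Sigma$, which records that the relation has been left.

Consider the following finite game on $(\hat{\mathbb X}\cup\{\bot\})\times Q$. It starts with an opponent choosing a letter in $\Lambda(\hat x_0)$. A round from $(\hat x,q)$ has four steps.

1. The controller chooses $\hat u$.
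2. The opponent chooses a vertex $\nu$ of the polytope $\mathcal K_g(\hat{\mathbf t}(\cdot\mid\hat x,\hat u))$.
3. The successor $z$ is drawn from $\nu$, with the missing mass assigned to $\bot$.
4. The opponent chooses a letter in $\Lambda(z)$, which updates $q$.

At $\bot$, only the last step is played. The controller wins if the word satisfies $\psi$.

**Theorem 3 (Full LTL).** For finite $\widehat{\mathbf M}$, the value of this game equals (1) for $\preceq_\epsilon^g$. One deterministic stationary policy achieves at least this value after refinement to any related $\mathbf M$. If every profile satisfies $g(1)=1$ and $g>0$ on $(0,1]$, then the value is one exactly when it is one for the identity profile.

The last condition holds for every $G_\gamma$. In contrast, for $g_\delta$ with constant $\delta>0$, the opponent can reach $\bot$ almost surely by using $(1-\delta)\hat{\mathbf t}$. Every formula that can still be violated after any finite prefix, such as a non-trivial invariance or recurrence property, then has value zero.

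## VI. Systems with Gaussian noise

### A. Abstraction of linear and nonlinear gMDPs

**Proposition 2 (Noise shifts).** Consider $x^+=f(x,u,w)$ and $\hat x^+=\hat f(\hat x,\hat u,\hat w)$, with Borel $f,\hat f$ and standard Gaussian noises of the same dimension. Let a Borel relation $\mathcal R$ satisfy A1 and A2. Suppose there are Borel maps $u(\hat u,\hat x,x)\in\mathbb U$ and $c(\hat u,\hat x,x)$ such that, for all $(\hat x,x)\in\mathcal R$ and all $\hat u$,
$$\|c\|\le\gamma,\qquad\mathbb P\big[(\hat f(\hat x,\hat u,w+c),\,f(x,u,w))\in\mathcal R\big]\ge1-\delta.$$
Then $\widehat{\mathbf M}\preceq_\epsilon^{g_{\gamma,\delta}}\mathbf M$.

The shift $c$ is the coupling compensator of [3], where it is charged as a failure probability
$$\delta_\gamma:=2\Phi(\gamma/2)-1=\max_p\,(p-G_\gamma(p)).$$
Since $g_{\gamma,\delta}\ge g_{\delta+\delta_\gamma}$, retaining the profile never gives a worse bound. For $\delta=0$, $\gamma=0.002$ and $\bar H=2500$, the linear loss estimate $\delta_\gamma\bar H$ is about $2$, whereas Theorem 2 gives $0.05$.

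**Concrete model.** Consider $x^+=Ax+Bu+B_ww$, $y=Cx$ on $\mathbb R^n$, with standard Gaussian $w$, a compact input set and the Euclidean output metric.

**Abstract model.** Take a lattice $\hat{\mathbb X}$ with a Borel rounding map $\Pi$ satisfying $\|\Pi(x)-x\|\le r$, and a finite $r$-net $\hat{\mathbb U}\subseteq\mathbb U$. Set
$$\hat x^+=\Pi(A\hat x+B\hat u+B_w\hat w),\qquad\hat y=C\hat x,\qquad\hat x_0=\Pi(x_0).$$
An output trace *satisfies $\psi$ by time $H$ with margin $m$* if every sequence $y_0',\dots,y_H'$ with $\|y_t'-y_t\|\le m$ drives the DFA into $F$.

**Theorem 4 (Near-optimality).** Suppose $(A,B_w)$ is stabilisable. There is a constant $c_0$, depending only on $A,B,B_w,C$, such that $\widehat{\mathbf M}\preceq_\epsilon^{G_\gamma}\mathbf M$ with $\epsilon=\gamma=c_0r$.

Moreover, let $\psi$ be in scLTL. Suppose that under some strategy for $\mathbf M$, with probability at least $p$, the trace satisfies $\psi$ with margin $2c_0r$ by an integrable stopping time $H$. Then
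$$p-c_0r\sqrt{\mathbb EH}\ \le\ \mathcal J^*_{\epsilon,G_\gamma}\ \le\ \sup_{\mathbf C}\mathbb P_{\mathbf C\times\mathbf M}(\psi).$$

The theorem allows unstable $A$, degenerate noise and unbounded horizons. The lattice is infinite, but one can set the non-accepting values to zero outside a finite part of it. By monotone convergence, the resulting lower bounds increase to $\mathcal J^*_{\epsilon,G_\gamma}$ as that part exhausts the lattice.

### B. Case studies

**Random walk.** Fix $0<s<p<1$, and put $b_+:=\log\frac ps$ and $b_-:=\log\frac{1-p}{1-s}$. Consider the uncontrolled models
$$\hat x^+=\hat x+\tfrac{\gamma^2}2+\gamma\hat w,\qquad x^+=x-\tfrac{\gamma^2}2+\gamma w.$$
Both start at zero and output their state. The specification requires the first exit from $(b_-,b_+)$ to be at the upper end. The shift $c=-\gamma$ gives $\widehat{\mathbf M}\preceq_0^{G_\gamma}\mathbf M$.

**Proposition 3 (Sharpness).** As $\gamma\downarrow0$, the abstract satisfaction probability tends to $p$, and the abstract exit time satisfies $\frac{\gamma^2}2\mathbb EH\to\mathrm{kl}(p\|s)$. Both $\mathcal J^*_{0,G_\gamma}$ and the concrete satisfaction probability tend to $s$. For any choice of constants $\delta=\delta(\gamma)$ with $\widehat{\mathbf M}\preceq_0^\delta\mathbf M$, we have $\mathcal J^*_{0,g_\delta}\to0$.

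Thus (6) is asymptotically an equality for every $0<s<p<1$. Here the new certificate converges to the true probability, which can be arbitrarily close to one, while the best $(0,\delta)$-certificate converges to zero.

**Quantised feedback.** The next comparison also lets the $(\epsilon,\delta)$-method choose its abstraction. Consider an unstable plant under quantised output feedback,
$$x^+=2x-y+w,\qquad y=\lfloor2x\rfloor\in\mathbb Z^n,\qquad x_0=0,\tag{7}$$
with standard Gaussian $w\in\mathbb R^n$ and the maximum metric on $\mathbb Y=\mathbb Z^n$.

**Theorem 5 (Size of abstractions).** Let $\mathbf M$ be (7), and let $T\ge2$.

(a) For each $\eta\in(0,1)$, there is an abstraction with $O_{n,\eta}((T\log T)^{n/2})$ states and $\widehat{\mathbf M}\preceq_0^{g_{\gamma,\delta}}\mathbf M$, for suitable $\gamma,\delta$, such that
$$\mathcal J^*_{0,g_{\gamma,\delta}}\ge\mathbb P_{\mathbf M}(\psi)-\eta$$
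for every labelling and every $\psi$ decided by the letters at times $0,\dots,T$.

(b) Let $a$ hold when the first output coordinate is even, and let $\psi=\bigcirc^Ta$. Then $\mathbb P_{\mathbf M}(\psi)\ge0.49$. Every finite abstraction with $N$ states and $\widehat{\mathbf M}\preceq_\epsilon^\delta\mathbf M$, for any constant $\epsilon$ and any function $\delta(\hat x,\hat u)\in[0,1]$, satisfies
$$\mathcal J^*_{\epsilon,g_\delta}\le40N^{1/n}/T.$$

By Corollary 1, part (b) limits every sound method that uses only $\widehat{\mathbf M}$, $\epsilon$ and $\delta$. Such a method needs $N\ge(T/160)^n$ states to certify even probability $1/4$.

## VII. Conclusions and future work

A Choquet recursion computes the exact scLTL guarantee of an approximate simulation relation with finitely many abstract inputs. Recording a Gaussian noise shift by its profile reduces the loss estimate from linear to square-root growth in the mean trace length. On finite abstractions, it also preserves almost-sure LTL guarantees. Profiles for other noise distributions and a numerical comparison with uncertain-MDP tools remain to be studied.

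## References

[1] S. Haesaert and S. Soudjani. Robust dynamic programming for temporal logic control of stochastic systems. arXiv:1811.11445, 2018.

[2] S. Haesaert, S. Soudjani and A. Abate. Verification of general Markov decision processes by approximate similarity relations and policy refinement. *SIAM J. Control Optim.* 55(4), 2017.

[3] B. van Huijgevoort and S. Haesaert. Similarity quantification for linear stochastic systems: A coupling compensator approach. *Automatica* 144, 2022.

[4] O. Schön, B. van Huijgevoort, S. Haesaert and S. Soudjani. Correct-by-design control of parametric stochastic systems. arXiv:2210.08269, 2022.

[5] B. Zhong, A. Lavaei, M. Zamani and M. Caccamo. Automata-based controller synthesis for stochastic systems: A game framework via approximate probabilistic relations. arXiv:2104.11803, 2021.

[6] S. Saharsh, B. A. Sadek, A. Swikir, P. Jagtap and A. Saoud. Compositional approximately bisimilar abstractions of stochastic interconnected systems. arXiv:2610.34895, 2026.

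[7] T. Spork, C. Baier, J.-P. Katoen, J. Piribauer and T. Quatmann. A spectrum of approximate probabilistic bisimulations. arXiv:2407.07584, 2024.

[8] M. Dutreix, J. Huh and S. Coogan. Abstraction-based synthesis for stochastic systems with omega-regular objectives. arXiv:2001.09236, 2020.

[9] Y. Meng and J. Liu. Robustly complete finite-state abstractions for control synthesis of stochastic systems. arXiv:2303.05566, 2023.

[10] T. Badings and A. Abate. Probabilistic alternating simulations for policy synthesis in uncertain stochastic dynamical systems. arXiv:2508.05062, 2025.

[11] I. Gracia and M. Lahijanian. On the optimality of uncertain MDP abstractions. arXiv:2604.13377, 2026.

[12] A. Asadi, K. Chatterjee, E. Kafshdar Goharshady, M. Karrabi, A. Montaseri and A. Shafiee. Quantitative analysis of $\omega$-regular robust MDPs. arXiv:2608.25968, 2026.

[13] J. Dong, A. Roth and W. Su. Gaussian differential privacy. *J. R. Stat. Soc. B* 84(1), 2022.

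[14] T. Sato, G. Barthe, M. Gaboardi, J. Hsu and S. Katsumata. Approximate span liftings. arXiv:1710.09010, 2017.

[15] D. Denneberg. *Non-Additive Measure and Integral*. Kluwer, 1994.

[16] A. Wald. *Sequential Analysis*. Wiley, 1947.

[17] O. Kupferman and M. Vardi. Model checking of safety properties. *Formal Methods in System Design* 19(3), 2001.

[18] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science* 3(3), 2007.

[19] D. Bertsekas and S. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

[20] K. Chatterjee, M. Jurdziński and T. Henzinger. Quantitative stochastic parity games. *Proc. SODA*, 2004.

## Appendix: Proofs

We use standard facts about Borel kernels on Polish spaces. Their disintegrations can be chosen Borel in the parameter, and integration preserves Borel and universal measurability [19, Ch. 7]. By Doob's theorem, their Radon–Nikodym derivatives can also be chosen jointly Borel.

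### A. Proof of Proposition 1

A $\delta$-lifting satisfies (2) with $g_\delta$ by the union bound.

Conversely, let $\mathbb W$ be a $g_\delta$-lifting, and put $\nu(E):=\mathbb W((E\times\mathbb X)\cap\mathcal R)$. The common part $\Delta_0:=\nu\wedge\Delta$ has mass
$$m=1-\sup_E\,(\Delta(E)-\nu(E))\ge1-\delta.$$
Multiply $\mathbb W|_{\mathcal R}$ by $(d\Delta_0/d\nu)(\hat x)\le1$. The resulting measure is carried by $\mathcal R$ and has marginals $\Delta_0\le\Delta$ and $\Theta_0\le\Theta$. If $m<1$, add $(\Delta-\Delta_0)\otimes(\Theta-\Theta_0)/(1-m)$. This gives a $\delta$-lifting, and every step is Borel in the parameters. ∎

### B. Proof of Lemma 1

For $\nu\in\mathcal K_g(\Delta)$,
$$\int v\,d\nu=\int_0^1\nu(v>s)\,ds\ge\mathbf I_g(v,\Delta).\tag{8}$$
By completion with respect to $\nu+\Delta$, this also holds for universally measurable $v$.

Take $Z\sim\Delta$ and an independent $\zeta$ uniform on $[0,1]$. The randomised probability integral transform
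$$\xi:=\Delta(v>v(Z))+\zeta\,\Delta(v=v(Z))$$
is uniform on $[0,1]$. Let $g'$ be the right derivative, with $g'(1):=0$. Define $\rho(z)$ by averaging $g'(\xi)$ over $\zeta$ with $Z=z$, and put $\nu:=\rho\Delta$. This formula is Borel in all parameters, and $\nu$ has mass $g(1)\le1$.

Since $g'$ is non-decreasing on $[0,1)$,
$$\nu(E)=\mathbb E[\mathbf 1_E(Z)g'(\xi)]\ge\int_0^{\Delta(E)}g'(p)\,dp=g(\Delta(E)).$$
For $E=\{v>s\}$, the event $Z\in E$ implies $\xi\le\Delta(E)$, and both events have the same probability. Equality therefore holds for these sets, and hence in (8). This proves (a).

For (b), assume $\kappa(g)<\infty$. Conditional Jensen gives $\int\log\rho\,d\Delta\ge\mathbb E\log g'(\xi)=-\kappa(g)$. A second application of Jensen gives
$$\int\log\big(\rho\,(1+\theta v)\big)\,d\Delta\le\log\int(1+\theta v)\,d\nu\le\log(1+\theta\,\mathbf I_g(v,\Delta)).$$
Subtracting the first inequality from the second proves (b). ∎

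### C. Two constructions

Both constructions apply to any deterministic automaton. Write $\mathcal K(\hat x,\hat u):=\mathcal K_g(\hat{\mathbf t}(\cdot\mid\hat x,\hat u))$.

**From a policy to a strategy.** Let $\widehat{\mathbf M}\preceq_\epsilon^g\mathbf M$. The strategy stores $\hat x_t$ and runs the automaton on the true letters $\alpha_t:=\mathsf L(h(x_t))$. While $(\hat x_t,x_t)\in\mathcal R$, it draws $\hat u_t$ from the policy and $u_t$ from the interface. After observing $x_{t+1}$, it draws $\hat x_{t+1}$ from $\mathbb W(\cdot\mid\hat u_t,\hat x_t,x_t)$ conditioned on its second coordinate. Once the relation has been left, it applies a fixed input.

Given the history up to $\hat u_t$, the state $x_{t+1}$ has the second marginal of $\mathbb W$, so the new pair has law $\mathbb W$. Put $z_t:=\hat x_t$ before the first exit from $\mathcal R$, and $z_t:=\bot$ from then on. Conditions A1–A3 give the following property.

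> **(P)** Always $\alpha_t\in\Lambda(z_t)$. If $z_t\ne\bot$, the conditional law of $z_{t+1}$ given the history up to $\hat u_t$, restricted to $\hat{\mathbb X}$, lies in $\mathcal K(z_t,\hat u_t)$.

**From an opponent to a model.** Take a Borel kernel $\nu(\cdot\mid\hat x,q,\hat u)\in\mathcal K(\hat x,\hat u)$ and a selector $\sigma$, defined also at $\bot$. The gMDP $\mathbf M_{\nu,\sigma}$ has input space $\hat{\mathbb U}$ and states
$$(z,q,\alpha)\in(\hat{\mathbb X}\cup\{\bot\})\times Q\times\Sigma.$$
Its output is $y(z,\alpha)$ if $z\ne\bot$ and $\alpha\in\Lambda(z)$. Otherwise it is a fixed output with label $\alpha$.

The successor $z'$ is drawn from $\nu$, with the missing mass sent to the absorbing state $\bot$. Then $\alpha':=\sigma(z',q)$ and $q':=\tau(q,\alpha')$. The initial state is obtained by the same update with $z'=\hat x_0$ and $q=q_{\rm in}$.

Relate $\hat x$ to $(z,q,\alpha)$ when $z=\hat x$ and $\alpha\in\Lambda(\hat x)$, and use the identity interface. Couple each successor with $\hat x'=z'$, or with $\hat x_0$ if $z'=\bot$. The left side of (2) is then $\nu(E)$. Hence $\widehat{\mathbf M}\preceq_\epsilon^g\mathbf M_{\nu,\sigma}$.

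### D. Proof of Theorem 1

Extend all value functions by $V(\bot,q):=\mathbf 1_F(q)$.

**Lower bound.** Refine a sequence of policies $\mu_t$ as above. By (P), $V(z_{t+1},q_{t+1})\ge\check V(z_{t+1},q_t)$. Property (P) and (8) then give
$$\mathbb E[V(z_{t+1},q_{t+1})\mid\text{history before }\hat u_t]\ge\mathbf B^{\mu_t}V(z_t,q_t).$$
The cases $q_t\in F$ and $z_t=\bot$ hold because $F$ is absorbing. Iterating gives
$$\mathbb P(q_k\in F)\ge(\mathbf B^{\mu_0}\cdots\mathbf B^{\mu_{k-1}}\mathbf 1_F)(\hat x_0,q_0),$$
where $q_0=\tau(q_{\rm in},\alpha_0)$ and $\alpha_0\in\Lambda(\hat x_0)$. Taking $\mu_t=\mu$ and $k\to\infty$ proves (a).

If $\hat{\mathbb U}$ is finite, the iterates $V_k:=(\mathbf B^*)^k\mathbf 1_F$ are Borel and have Borel maximising inputs. Using these in reverse order achieves $\check V_k(\hat x_0,q_{\rm in})$, which increases to $\mathcal J^*_{\epsilon,g}$.

**Fixed point.** If $V_k\uparrow V$, then $\check V_k\uparrow\check V$, since the minimum is over finitely many letters. Thus $\{\check V_k>s\}\uparrow\{\check V>s\}$. Continuity of $g$ and monotone convergence give $\mathbf B^{\hat u}V_k\uparrow\mathbf B^{\hat u}V$. The limits of the iterations of $\mathbf B^\mu$ and $\mathbf B^*$ are therefore fixed points.

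**A model attaining the bound.** Let $V$ be the limit for $\mathbf B^*$. Let $\sigma(z,q)$ be the first letter, in a fixed order, that attains $\check V(z,q)$. Let $\nu$ be the minimiser of Lemma 1(a) for $\check V(\cdot,q)$.

For $q\notin F$ we have $\check V(\bot,q)=0$, because $q$ has a successor outside $F$. From a state of $\mathbf M_{\nu,\sigma}$ with $z\ne\bot$ and $q\notin F$, every input thus gives
$$\mathbb E\,V(z',q')=\int\check V(\cdot,q)\,d\nu=\mathbf B^{\hat u}V(z,q)\le V(z,q).$$
From all other states, $V$ stays constant. Under any strategy, $V(z_t,q_t)$ is therefore a non-negative supermartingale. It starts at $\mathcal J^*_{\epsilon,g}$ and equals one on $F$. Hence $\mathbb P(q_k\in F)\le\mathcal J^*_{\epsilon,g}$ for all $k$, which proves (b). ∎

### E. Proof of Theorem 2

Let $V=\mathbf B^\mu V$ be the limit of the iteration, which is Borel. Use a selector attaining $\check V$. Along its nominal chain, $v_t:=V(\hat x_t,q_t)$ starts at $J:=\mathcal J^\mu_{\epsilon,g}$.

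We have $\mathbf I_{g^\circ}\le\mathbf I_g+\delta$. Apply Lemma 1(b) to $g^\circ$ and average over $\mu$, using concavity of the logarithm. For $\theta>0$, with $\mathcal F_t$ the history of the chain, this gives
$$\mathbb E[\log(1+\theta v_{t+1})\mid\mathcal F_t]\le\log(1+\theta v_t+\theta\delta)+\kappa\le\log(1+\theta v_t)+\theta\delta+\kappa.\tag{9}$$
The inequality is trivial when $q_t\in F$. Stop at $H\wedge k$ and let $k\to\infty$. Since $\mathbb P(v_H=1)\ge p$,
$$p\log(1+\theta)-\log(1+\theta J)\le(\theta\delta+\kappa)\bar H.\tag{10}$$

Using $\theta-\theta^2/2\le\log(1+\theta)$ and $\log(1+\theta J)\le\theta J$, we obtain
$$p-J\le\delta\bar H+\theta/2+\kappa\bar H/\theta.$$
The infimum over $\theta$ gives (5).

For $0<J<p<1$, the left side of (10) equals $\mathrm{kl}(p\|J)$ at $\theta=(p-J)/(J(1-p))$. If $J<p$ and $J=0$ or $p=1$, it tends to $\mathrm{kl}(p\|J)$ as $\theta\to\infty$. This proves (6). ∎

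### F. Proof of Theorem 3

We use the following result [20]. A finite turn-based stochastic parity game has a value, and both players have deterministic memoryless strategies that are optimal against all randomised history-dependent strategies.

Refine the controller's optimal strategy to a related model $\mathbf M$. Condition on a history $(z_j,\alpha_j)_{j\le t}$ of positive probability with $z_t\ne\bot$. This history determines $\hat u_t$. By (P), the law of $z_{t+1}$ on $\hat{\mathbb X}$ is an average of elements of $\mathcal K(z_t,\hat u_t)$, and hence a convex combination of its vertices.

Let the opponent draw a vertex with these weights. Let it then draw $\alpha_{t+1}$ from its conditional law given the history and $z_{t+1}$, and draw letters in the same way at $\bot$. This reproduces the law of the word in the game. The refined strategy thus achieves at least the value.

Conversely, let $(\nu,\sigma)$ be the opponent's optimal memoryless strategy. Every strategy for $\mathbf M_{\nu,\sigma}$ induces a controller strategy against this opponent, so it achieves at most the value.

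Finally, suppose $g(1)=1$ and $g>0$ on $(0,1]$. Each $\nu\in\mathcal K_g(\Delta)$ is then a probability measure with the same support as $\Delta$. For a fixed memoryless controller and selector, all memoryless choices of $\nu$ give finite Markov chains with the same graph as the nominal chain. Almost-sure satisfaction of a parity condition depends only on this graph. Memoryless optimality in the two games gives the last claim. ∎

### G. Proof of Proposition 2

The likelihood ratio of $w+c$ with respect to $w$ is increasing in the direction $c$. By the Neyman–Pearson lemma, a half-space minimises $\mathbb P(w+c\in E)$ for given $\mathbb P(w\in E)$. Hence
$$\mathbb P(w+c\in E)\ge G_{\|c\|}(\mathbb P(w\in E))\ge G_\gamma(\mathbb P(w\in E)).\tag{11}$$
Let $\mathbb W$ be the law of $(\hat f(\hat x,\hat u,w+c),f(x,u,w))$. It has the required second marginal. Apply (11) to preimages under $\hat f(\hat x,\hat u,\cdot)$, and subtract the probability of leaving $\mathcal R$. This gives (2). ∎

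### H. Proof of Theorem 4

**The relation.** Choose $\Gamma$ such that $A-B_w\Gamma$ is Schur stable, and a norm $|\cdot|_*$ in which it contracts by a factor $\lambda<1$. Choose $c_1$ such that $|Bv-\beta|_*\le c_1r$ whenever $\|v\|,\|\beta\|\le r$. With $e:=x-\hat x$, put
$$\mathcal R:=\{(\hat x,x):|e|_*\le c_1r/(1-\lambda)\}.$$
This relation contains the initial pair. If $\|u-\hat u\|\le r$ and $\hat w=w+\Gamma e$, then
$$e^+=(A-B_w\Gamma)e+B(u-\hat u)-\beta,$$
where $\beta$ is the rounding error. So $\mathcal R$ is invariant. Choose $c_0$ such that $\|Ce\|,\|\Gamma e\|\le c_0r$ on $\mathcal R$. Proposition 2 with $u=\hat u$ gives the simulation, and Theorem 1 gives the upper inequality.

**The lower inequality.** Let $V$ be the limit for $\mathbf B^*$, and let $\sigma$ attain $\check V$. Run the given strategy on $\mathbf M$. Alongside it, run the abstract recursion with $\hat u_t$ nearest to $u_t$ and $\hat w_t=w_t+\Gamma e_t$, and define $q_t$ by (4).

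The pair stays in $\mathcal R$. Each selected letter is thus the label of an output within $2\epsilon$ of $y_t$. The margin assumption gives $\mathbb P(q_H\in F)\ge p$.

Let $\Delta'$ be the law of $\hat x_{t+1}$ given the history up to $u_t$, and let $\Delta:=\hat{\mathbf t}(\cdot\mid\hat x_t,\hat u_t)$. Inequality (11) with the opposite shift gives $\Delta(E)\ge G_\gamma(\Delta'(E))$. Since $G_\gamma\circ G_\gamma=G_{2\gamma}$,
$$V(\hat x_t,q_t)\ge\mathbf I_{G_\gamma}(\check V(\cdot,q_t),\Delta)\ge\mathbf I_{G_{2\gamma}}(\check V(\cdot,q_t),\Delta').$$
By Lemma 1(b), the process $V(\hat x_t,q_t)$ satisfies (9) with $\delta=0$ and $\kappa=2\gamma^2$. It starts at $J:=\mathcal J^*_{\epsilon,G_\gamma}$. If $J<p$, the argument for (6) and Pinsker's inequality give
$$2(p-J)^2\le\mathrm{kl}(p\|J)\le2\gamma^2\,\mathbb EH.\qquad∎$$

### I. Proof of Proposition 3

Both exit times have finite mean, since each step exits with probability bounded away from zero.

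An exit requires $\pm w\ge c$ for a threshold $c\ge-\gamma/2$. By log-concavity, the Gaussian excess over $c$ is stochastically decreasing in $c$. For $\gamma\le2$, the overshoot $O$ beyond the interval is therefore stochastically dominated by $\gamma$ times the excess over $-1$. Thus $\mathbb EO\to0$ and $\mathbb Ee^O\to1$.

The processes $e^{-\hat x_t}$ and $e^{x_t}$ are martingales. Up to exit, they are dominated by a constant times $e^O$. Optional stopping shows that the abstract and concrete satisfaction probabilities $p_\gamma,s_\gamma$ obey
$$p_\gamma e^{-b_+}+(1-p_\gamma)e^{-b_-}\to1,\qquad s_\gamma e^{b_+}+(1-s_\gamma)e^{b_-}\to1.$$
Hence $p_\gamma\to p$ and $s_\gamma\to s$. Wald's identity gives
$$\tfrac{\gamma^2}2\,\mathbb EH=\mathbb E\hat x_H\to pb_++(1-p)b_-=\mathrm{kl}(p\|s).$$

Theorem 1 gives $\mathcal J^*_{0,G_\gamma}\le s_\gamma$. Apply (6) with $I$ given by the rejecting location. Every limit point $s'\le s$ of these bounds satisfies $\mathrm{kl}(p\|s')\le\mathrm{kl}(p\|s)$, so $s'=s$.

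A relation with $\epsilon=0$ lies in the diagonal. A valid $\delta$ is thus at least the total variation distance $\delta_\gamma$, which exceeds $\gamma/3$ for small $\gamma$. Use the opponent $\nu=(1-\delta)\hat{\mathbf t}$, with letters that avoid $F$ at $\bot$. Theorem 1 gives, for every $K>0$,
$$\mathcal J^*_{0,g_\delta}\le\mathbb E(1-\delta)^H\le\mathbb P(H\le K/\gamma)+e^{-K/3}.$$
Over $K/\gamma$ steps, both the drift and the variance are $O(K\gamma)$. The first term tends to zero by Kolmogorov's maximal inequality. Letting $K\to\infty$ finishes the proof. ∎

### J. Proof of Theorem 5

Write $f(x):=2x-\lfloor2x\rfloor\in[0,1)^n$.

**Part (a).** Put $b:=\lceil\sqrt{2\log(8nT/\eta)}\rceil$ and $k:=\lceil2\sqrt{nT}/\eta\rceil$. Tile $[-b,b+1)^n$ by half-open cubes of side $1/(2k)$. Their $(2k(2b+1))^n$ centres are the abstract states. Let $\Pi$ send each cube to its centre and the exterior to a fixed centre. Set
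$$\hat x^+=\Pi(f(\hat x)+\hat w),\qquad\hat y=\lfloor2\hat x\rfloor,\qquad\hat x_0=\Pi(0).$$

Relate each centre to the points of its cube. Related states have equal outputs, and the shift $c=f(x)-f(\hat x)=2(x-\hat x)$ gives $\hat x^+=\Pi(x^+)$. The successors are related whenever $\|w\|_\infty\le b$. Proposition 2 applies with $\gamma=\sqrt n/(2k)$ and $\delta=2ne^{-b^2/2}$. These satisfy $\delta T+\gamma\sqrt T\le\eta/2$.

By Theorem 1(b), the bound does not depend on the DFA. Choose one that accepts or enters a rejecting sink by time $T$. If $\hat p$ is the abstract probability of $\psi$, then (5) gives $\mathcal J^*\ge\hat p-\eta/2$. The same argument for $\neg\psi$, with Theorem 1, gives $1-\mathbb P_{\mathbf M}(\psi)\ge1-\hat p-\eta/2$. Combining the two proves (a).

**Part (b): the concrete probability.** The proposition $a$ holds when the first state coordinate has fractional part below $1/2$. By Poisson summation, the fractional part of a unit-variance Gaussian has density at least $1-2\sum_{j\ge1}e^{-2\pi^2j^2}>0.98$. Conditioning on $x_{T-1}$ gives $\mathbb P_{\mathbf M}(\psi)\ge0.49$.

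**Part (b): widths of the relation.** If $\epsilon\ge1$, every $\Lambda(\hat x)$ contains a letter without $a$, and the bound is zero. So assume $\epsilon<1$. Each section $\mathcal R(\hat x):=\{x:(\hat x,x)\in\mathcal R\}$ then lies in a cube of side $1/2$, on which $f(x)-2x$ is constant.

Let $Z$ be the set of abstract states with non-empty section. Let $l_i(\hat x)$ and $m_i(\hat x)$ be the infimum and supremum of the $i$th coordinate on the section, with both set to zero outside $Z$. Put
$$D_i:=m_i-l_i\in[0,\tfrac12],\qquad D:=\frac1n\sum_iD_i,\qquad r:=N^{-1/n}\le1.$$
Fix $\hat x\in Z$ and $\hat u$, and write $\Delta$ and $\delta$ for the corresponding abstract transition and error. For each $x\in\mathcal R(\hat x)$, there is a $\delta$-lifting of $\Delta$ and the law of $f(x)+w$.

The range of $f_i$ on $\mathcal R(\hat x)$ has infimum and supremum $s_0\mp D_i(\hat x)$ for some $s_0$. Let $\varphi(s):=\max(-1,\min(1,s-s_0))$. The liftings give
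$$\int\varphi(l_i)\,d\Delta-2\delta\ \le\ \mathbb E\,\varphi(f_i(x)+w_i)\ \le\ \int\varphi(m_i)\,d\Delta+2\delta.$$
Take the supremum and infimum over $x$, subtract, and use that $\varphi$ is $1$-Lipschitz:
$$\int_{-D_i(\hat x)}^{D_i(\hat x)}\mathbb P(|w_i+s|<1)\,ds\le\int D_i\,d\Delta+4\delta.$$
The integrand is at least $\Phi(\frac12)-\Phi(-\frac32)>\frac35$. Averaging over $i$ gives
$$\tfrac65D(\hat x)\le\int D\,d\Delta+4\delta.\tag{12}$$

By the arithmetic–geometric mean inequality, a section with $D\le r$ has volume at most $r^n=1/N$. The union of these sections has volume at most one, and the Gaussian density is below $2/5$. Any one of the liftings therefore gives $\Delta(D\le r)\le\frac25+\delta$. Hence
$$\int D\,d\Delta\ge r\big(\tfrac35-\delta\big)\ge\tfrac35r-\delta.\tag{13}$$

**Part (b): an opponent that leaves the relation.** The liftings also give $\Delta(Z)\ge1-\delta$. Let $\nu$ be a multiple of $\Delta|_Z$ with mass $1-\delta$. Then $\Delta-\nu$ is a non-negative measure of mass $\delta$. So $\nu\in\mathcal K_{g_\delta}(\Delta)$ and $\int D\,d\nu\ge\int D\,d\Delta-\delta/2$. By (12) and (13),
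$$\int D\,d\nu-D(\hat x)\ \ge\ \frac16\int D\,d\Delta-\frac{23}6\delta\ \ge\ \frac r{10}-4\delta.\tag{14}$$

Consider $\mathbf M_{\nu,\sigma}$, where $\sigma$ selects a letter without $a$ at $\bot$. Its first coordinate stays in $Z\cup\{\bot\}$. Put $\Psi:=D$ on $Z$ and $\Psi(\bot):=4$. By (14), under every input, $\Psi(z_t)$ increases in conditional expectation by at least $r/10$ while $z_t\ne\bot$. Since $0\le\Psi\le4$, every strategy satisfies
$$\frac r{10}\,T\,\mathbb P(z_T\ne\bot)\le\frac r{10}\sum_{t<T}\mathbb P(z_t\ne\bot)\le4.$$
Satisfaction of $\psi$ requires $z_T\ne\bot$. Theorem 1 now gives $\mathcal J^*_{\epsilon,g_\delta}\le40/(rT)=40N^{1/n}/T$. ∎
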